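# A Square-Root Law for Tournament Exploration in Iterative RLHF with General Preference Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study iterative Reinforcement Learning from Human Feedback (RLHF) under a general preference oracle, when the exploring policy is the winner of a knockout tournament among samples of the current policy. Ye et al. (2024) implement their online algorithm in this way, but prove its $\epsilon^{-2}$ label bound only for an idealized explorer. We determine how much of that bound survives, allowing brackets of any size and shape and charging nothing for their matches. If a policy can be beaten by a margin $\gamma$, the best margin that a bracket can guarantee is $\Theta(\gamma^3)$. For iterative RLHF with a greedy main agent, the worst-case label complexity of the best bracket is $\Theta(\log|\mathcal P|/\epsilon^4)$, provided that the inverse KL coefficient $\eta$ exceeds a threshold of order $\epsilon^{-2}$. Below the threshold, and down to $\eta\asymp\epsilon^{-1}\log(1/\epsilon)$, every bracket needs $e^{\Omega(\eta\epsilon)}$ labels on a class of two models. Under the Bradley–Terry model, in contrast, $O(\log|\mathcal P|/\epsilon^2)$ labels suffice once $\eta$ is of order $\epsilon^{-1}$.

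## 1 Introduction

RLHF aligns a language model using comparisons between pairs of responses. A *general preference oracle* answers a query $(x,a^1,a^2)$ with a label $y\sim\mathrm{Ber}(P^*(x,a^1,a^2))$, where $P^*$ need not come from a reward function. The learning target is then the Nash equilibrium of a KL-regularized game [11].

Ye et al. [16] gave an online algorithm for this problem with two players. The *main agent* plays the equilibrium of the maximum likelihood estimate (MLE) of $P^*$. The *enhancer* supplies the other response in each comparison and does all the exploring. If the enhancer maximizes an uncertainty measure, then $\tilde O(d^2\log|\mathcal P|/\epsilon^2)$ labels give an $\epsilon$-approximate Nash policy, where $\mathcal P$ is the model class and $d$ is its eluder coefficient [16, Theorem 2].

That measure has no closed form for neural networks. The implemented enhancer [16, Section 5] instead draws several responses from the main agent, runs a tournament judged by $P^*$, and returns the winner. The stated purpose is to open a margin over the main agent. We ask how far the guarantee can be extended to enhancers of this kind, which we define broadly.

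**Definition 1 (Bracket).** A bracket is a finite rooted binary tree, possibly random. To run it on a policy $\pi$ and a prompt $x$, fill the leaves with independent draws from $\pi(\cdot|x)$. At each internal node, the two incoming responses play a match and the winner advances. A match is decided in one of three ways:

- by one oracle query;
- by the majority of an odd number of queries;
- by whether $P^*$ exceeds $1/2$, with a fair coin for ties.

The tree and the match formats are fixed before the leaves are drawn. They may depend on anything else, including $P^*$.

Under the Bradley–Terry (BT) model, a large bracket returns a response of highest reward, which is a best response to every policy. Under a general preference, a response that does well against typical samples must also get past other winners, and it can change which winners it meets. This effect has an exact price, shown in Table 1.

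**Table 1.** Labels needed to find an $\epsilon$-approximate Nash policy. Here $L$ bounds $\log(1/\pi_0)$ for the reference policy $\pi_0$. The estimators and priors behind the last three rows are specified in Section 4.

| Enhancer | Preference | Range of $\eta$ | Labels |
|---|---|---|---|
| Uncertainty maximizer [16] | general | any | $\tilde O(d^2\log\lvert\mathcal P\rvert/\epsilon^2)$ |
| Large bracket (Proposition 1) | BT | $\eta\gtrsim L/\epsilon$ | $O(\log\lvert\mathcal P\rvert/\epsilon^2)$ |
| Best bracket (Theorems 2, 3a) | general | $\eta\gtrsim L/\epsilon^2$ | $\Theta(\log\lvert\mathcal P\rvert/\epsilon^4)$ |
| Every bracket (Theorem 3b) | general | $\epsilon^{-1}\log(1/\epsilon)\lesssim\eta\lesssim L/\epsilon^2$ | $e^{\Omega(\eta\epsilon)}$ |

Our contributions are the following.

- We show that the optimal worst-case margin of a bracket is cubic in the margin of the best response. The hard instance has three responses and no preference cycle.
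- We give a random bracket with which iterative RLHF reaches accuracy $O\big((\log|\mathcal P|/N)^{1/4}+(L/\eta)^{1/2}\big)$ from $N$ labels. To our knowledge, this is the first guarantee for a tournament enhancer under a general preference.
- We prove that no bracket improves either term by more than a constant, short of using exponentially many labels. Each term is the square root of its BT counterpart.

## 2 Problem Formulation

The prompt space $\mathcal X$ and the response space $\mathcal A$ are finite, and prompts are drawn from $d_0$. A preference function $P$ takes values in $[0,1]$ and satisfies $P(x,a,b)+P(x,b,a)=1$. As in [11, 16], the game is

$$J(\pi^1,\pi^2)=\mathbb E_{x\sim d_0}\Big[P^*(x,\pi^1,\pi^2)-\eta^{-1}\mathrm{KL}(\pi^1\|\pi_0)+\eta^{-1}\mathrm{KL}(\pi^2\|\pi_0)\Big].$$

**Notations.** We drop $x$ when the prompt is fixed. A distribution in place of a response denotes an expectation. The *margin* is $A_P=2P-1$, and we write $A=A_{P^*}$. It is antisymmetric, so $A(\pi,\pi)=0$. The *exploitability* of $\pi$ is $\mathrm{Ex}(\pi)=\max_aA(a,\pi)$. We write $u_+=\max\{u,0\}$.

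**Nash Equilibrium.** Each preference function $P$ has a unique regularized Nash policy $\pi_P$ [11, Proposition 1], and we assume an oracle that computes it. By the Gibbs variational principle, $\pi=\pi_P$ exactly when $\pi\propto\pi_0\exp(\frac\eta2A_P(\cdot,\pi))$ at every prompt. Since $A_P(\pi,\pi)=0$, this reads

$$\log\frac{\pi(a)}{\pi_0(a)}=\frac\eta2A_P(a,\pi)+\mathrm{KL}(\pi\|\pi_0).\tag{1}$$

**Function Approximation.** The learner has a class $\mathcal P$ of preference functions and initial weights $w_1$, a probability distribution on $\mathcal P$.

**Assumption 1.** The class $\mathcal P$ is finite and contains $P^*$. Also $\pi_0(a|x)\ge e^{-L}$ for all $x,a$, where $L\ge1$.

We put $\Lambda=\log(1/w_1(P^*))$, which equals $\log|\mathcal P|$ for uniform weights.

**Learning Objective.** We use the suboptimality of [16]. The game has value $1/2$, and by symmetry

$$\mathrm{SubOpt}(\pi)=\tfrac12-\inf_{\pi'}J(\pi,\pi')=\mathbb E_x\sup_{\pi'}\Big[\tfrac12A(\pi',\pi)-\eta^{-1}\mathrm{KL}(\pi'\|\pi_0)+\eta^{-1}\mathrm{KL}(\pi\|\pi_0)\Big].\tag{2}$$

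The supremum is nonnegative at each prompt.

## 3 The Margin of a Tournament Winner

### 3.1 Setup

Fix a prompt and a policy $\pi$ with full support, and let $\mu$ be the law of a bracket's winner. We compare $A(\mu,\pi)$ with the best possible margin $\mathrm{Ex}(\pi)$. The positive results use the following bracket, in which every match is one query.

**Definition 2 (Stopped Branching Bracket).** For $\beta>0$ and $t\ge0$, generate $\mathcal B_t$ as follows. Draw an exponential time $\tau$ of rate $1+\beta$.

- If $\tau>t$, return a leaf.
- If $\tau\le t$, return a leaf with probability $\beta/(1+\beta)$. Otherwise return a match between two independent copies of $\mathcal B_{t-\tau}$.

The bracket $\mathcal B(\beta,H)$ is $\mathcal B_t$ with $t$ uniform on $[0,H]$.

This tree is a pruned rate-one Yule tree. It is therefore almost surely finite, with at most $e^H$ leaves in expectation. The negative results all use one family of instances.

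**Example 1 (Three Responses).** Let $\mathcal A=\{p,q,z\}$, and define $A_{\gamma,\theta}$ and $\pi_\rho$ by

$$A_{\gamma,\theta}(p,q)=\theta,\qquad A_{\gamma,\theta}(p,z)=\tfrac12-\gamma,\qquad A_{\gamma,\theta}(z,q)=\tfrac12+\gamma,$$

$$\pi_\rho(p)=\pi_\rho(q)=\tfrac{1-\rho}2,\qquad\pi_\rho(z)=\rho,$$

where $|\gamma|\le1/10$ and $0\le\theta\le1/4$. Then $A_{\gamma,\theta}(z,\pi_\rho)=\gamma(1-\rho)$.

This preference has no cycle. It arises from a population of annotators who hold the rankings $pzq$, $zqp$, $qpz$, $pqz$ in proportions $\frac12$, $\frac14+\frac\gamma2$, $\frac14-\frac{\gamma+\theta}2$, $\frac\theta2$.

### 3.2 The Cubic Law

**Theorem 1** [Proof in Appendix A].

(a) *For every preference and every $H\ge\beta^{-1}\max_a\log(1/\pi(a))$, the winner of $\mathcal B(\beta,H)$ satisfies*
$$A(\mu,\pi)\ge\beta\,(\mathrm{Ex}(\pi)-2\beta)_+^2 .$$
*In particular, $\beta=\gamma/6$ gives margin at least $2\gamma^3/27$ whenever $\mathrm{Ex}(\pi)\ge\gamma$.*

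(b) *For every $0<\gamma\le1/10$, there are a preference and a policy on three responses such that $\mathrm{Ex}(\pi)\ge0.99\gamma$ and every bracket has $A(\mu,\pi)\le9\gamma^3$.*

**Key Ideas.** In Example 1, the rare response $z$ starts with advantage about $\gamma$. Suppose it holds a share $s$ of the field. In one round it gains about $\gamma s$. It also eliminates copies of $q$ and loses to copies of $p$, which tilts the field toward $p$ and lowers its advantage by order $s$. The advantage is used up when the share reaches order $\gamma^2$, at which point the margin is of order $\gamma^3$. A potential function makes this argument valid for all trees.

For part (a), the law of the winner follows replicator dynamics with restarts from $\pi$. These dynamics must move away from an exploitable $\pi$. The restarts ensure that staying away from $\pi$ is possible only by beating it.

## 4 Iterative RLHF with Tournament Exploration

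### 4.1 Setup of Iterative RLHF

Let $\ell_t(P)$ be the log-likelihood under $P$ of the labels collected before iteration $t$.

> **Algorithm 1: Equilibrium Learning with a Bracket Enhancer**
>
> **Input:** class $\mathcal P$, weights $w_1$, parameter $\eta$, batch size $m$.
>
> For $t=1,2,\dots$:
> 1. *Estimation.* Set $w_t(P)\propto w_1(P)e^{\ell_t(P)/2}$. Let $\hat P_t$ be the **mode** of $w_t$ or its pointwise **median**.
> 2. *Main agent.* Set $\hat\pi_t^1=\pi_{\hat P_t}$.
> 3. *Enhancer.* Choose a bracket for each prompt. Let $\hat\pi_t^2$ be the law of its winner when it is run on $\hat\pi_t^1$.
> 4. *Data.* Collect $m$ independent tuples with $x\sim d_0$, $a^1\sim\hat\pi_t^1$, $a^2\sim\hat\pi_t^2$ and a fresh label $y\sim\mathrm{Ber}(P^*(x,a^1,a^2))$.

With uniform weights the mode is the MLE, and Algorithm 1 is Algorithm 2 of [16] with a tournament enhancer. The median at $(x,a,b)$ is the midpoint of the interval of medians of $P(x,a,b)$ under $P\sim w_t$. It is a preference function, but may lie outside $\mathcal P$.

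As in [16], only step 4 produces training data, and we count only its labels. Matches inside the bracket are free.

### 4.2 Learning with a Random Bracket

The data of iteration $t$ expose an error of a model $P$ through

$$\mathcal E_t(P)=\mathbb E_{x\sim d_0,\;a^1\sim\hat\pi_t^1,\;a^2\sim\hat\pi_t^2}\big(P(x,a^1,a^2)-P^*(x,a^1,a^2)\big)^2 .$$

We first record what a best-responding enhancer achieves.

**Proposition 1** [Proof in Appendix B]. *Under Assumption 1, suppose that $A(\hat\pi_t^2,\hat\pi_t^1)\ge\mathrm{Ex}(\hat\pi_t^1)-\xi$ at every prompt. Then*
$$\mathrm{SubOpt}(\hat\pi_t^1)\le\sqrt{\mathcal E_t(\hat P_t)}+L/\eta+\xi/2 .$$
*If this holds at every iteration with $\xi\le\epsilon/2$, and $\eta\ge4L/\epsilon$, then the median finds a policy of suboptimality at most $\epsilon$ from $O((\Lambda+\log(1/\delta))/\epsilon^2)$ labels, with probability at least $1-\delta$. If $P^*$ is a BT preference, a large enough balanced bracket meets the condition for any $\xi>0$.*

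For general preferences we obtain the square root of this bound.

**Theorem 2** [Proof in Appendix B]. *Under Assumption 1, use the bracket $\mathcal B(\beta,(L+\eta)/\beta)$ with $0<\beta\le1$. Then at every iteration*

$$\mathrm{SubOpt}(\hat\pi_t^1)\le\beta+\frac1\beta\Big(\sqrt{\mathcal E_t(\hat P_t)}+\frac{3L}\eta\Big).\tag{3}$$

*Let $0<\epsilon\le1$, $\beta=\epsilon/2$ and $\eta\ge24L/\epsilon^2$. Each of the following holds with probability at least $1-\delta$.*

(a) *With the median and $m=\lceil768/\epsilon^4\rceil$, all but $4(\Lambda+\log(1/\delta))$ iterates have suboptimality at most $\epsilon$.*

(b) *With the mode and $m=\lceil128(\Lambda+\log(1/\delta))/\epsilon^4\rceil$, all but $|\mathcal P|-1$ iterates have suboptimality at most $\epsilon$.*

Thus $O((\Lambda+\log(1/\delta))/\epsilon^4)$ labels suffice. No eluder coefficient appears, because the enhancer consults $P^*$. The bracket is exponentially large, so Theorem 2 describes what tournaments can achieve statistically and is not an efficient method.

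### 4.3 Lower Bounds for Every Bracket

Both the label count and the condition on $\eta$ are necessary.

**Theorem 3** [Proof in Appendix C]. *Let $0<\epsilon\le1/50$ and $\eta\ge2\epsilon^{-1}\log(1/\epsilon)$. In each case below, there is an instance with three responses that satisfies Assumption 1, has $\Lambda=2\log|\mathcal P|$, and has the following property. For either estimator, every batch size and every rule for choosing brackets, with probability at least $1/2$, all iterates computed from at most $N$ labels have suboptimality greater than $\epsilon$.*

(a) *For any integer $S\ge1$, we may take $|\mathcal P|=2^S$, $L=2$ and*
$$N=\frac{\log|\mathcal P|}{36000\,\epsilon^4}.$$

(b) *For any $L\ge4$ with $\eta\le L/(625\epsilon^2)$, we may take $|\mathcal P|=2$ and*
$$N=\tfrac16\,e^{5\eta\epsilon/2}.$$

*Part (b) also holds for the plain MLE with ties broken in a suitable fixed order.*

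As $\eta$ falls through a constant-factor window around $L/\epsilon^2$, the label complexity of a two-model class jumps from $O(\epsilon^{-4})$ to $e^{\Omega(L/\epsilon)}$.

These instances are easy for the idealized enhancer. With two models, the squared information ratio of [16, Definition 3] is at most $e_t/(\lambda+\sum_{s<t}e_s)$. Here $e_t\le25\epsilon^2$ is the mean squared difference of the models on the data of round $t$. At the value $\lambda=\epsilon^2/9$ used in [16], the eluder coefficient is $O(\log T)$, and their theorem gives $O(\epsilon^{-2})$ labels.

**Key Ideas.** The current model underrates $z$, so the main agent almost never plays it. No bracket returns $z$ with probability above $O(\epsilon^2)$, and a label involving $z$ carries $O(\epsilon^2)$ nats. This gives part (a).

For part (b), give $p$ an edge $\theta\asymp\epsilon^2$ over $q$. Both models know this edge. When $\eta\theta\lesssim L$, the regularized main agent can still play $p$ and $q$ equally often. The bracket is unregularized and follows the known edge. It tilts the field toward $p$ before $z$ has even doubled its share, however many copies of $z$ enter.

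**Scope.** Theorem 3 concerns a greedy main agent, which is the design of [16], and is not a bound for all learners. Part (a) uses weights that favor the wrong model by $3:1$ at each prompt. Such weights change the in-sample error bound of the MLE only by a constant factor; see (8). Schedules that adapt to match outcomes fall outside Definition 1.

## 5 Implications for Practical Implementation

**Judging by the learned model.** Suppose that $\hat P_t$ judges the matches in place of $P^*$. Then the exponential bound of Theorem 3(b) holds with no upper limit on $\eta$.

To see this, use the instance of Appendix C with $\theta=0$, where the judge is $A_{-\gamma,0}$. The response $p$ is never an underdog and $q$ is never a favorite, so every sub-bracket returns $p$ at least as often as $q$. Also, $z$ loses to $p$ at least as often as it beats $q$. Hence $z$ wins each match with probability at most $1/2$, and $\mu(z)\le\rho$. The proof of part (b) needs only $\mu(z)\le2\rho$.

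**Thresholding the oracle.** The upper limit on $\eta$ also disappears if every match goes to the response with $P^*>1/2$. Take $\theta=1/\eta$. The judge then follows the order $p\succ z\succ q$, so $z$ can win only if no leaf holds $p$. With $n$ leaves, $\mu(z)\le n\rho\,(\frac{1+\rho}2)^{n-1}\le2\rho$.

**Replacing elimination by scoring.** Draw $n$ candidates from the main agent, score each against $k$ fresh samples of the main agent, and return the top scorer. This is a version of the league rule of [3]. For large $n$ and $k$, it meets the condition of Proposition 1 under every preference, by the law of large numbers. It therefore restores the $\epsilon^{-2}$ rate.

## 6 Related Work

**Exploration in Iterative RLHF.** The pairing of a main agent with a best-of-$n$ enhancer comes from reward-based RLHF [15] and was carried to general preferences in [16]. Later work sharpens the guarantees for other sampling rules. Wu et al. [13] obtain logarithmic regret for greedy sampling, at a cost exponential in $\eta$. Nan et al. [12] remove that cost with explicit exploration.

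Exponential lower bounds are known for sampling directly from the current policy, both for online DPO [14] and for iterative Nash optimization [12]. They show that a useful response can go unsampled. In Theorem 3 the bracket may contain arbitrarily many copies of that response, and the true oracle judges them. Proposition 1 shows that this obstruction is absent under the BT model when $\eta\gtrsim L/\epsilon$.

**Tournaments as Selection Rules.** Chen et al. [3] prove that a knockout finds a correct answer when every correct answer is favored over every incorrect one. They also note that a league tolerates failures of this condition.

The closest earlier work on arbitrary preferences concerns voting trees. Fischer, Procaccia and Samorodnitsky [4] construct a random tree whose winner has about half the maximum Copeland score, and they prove constant-factor limits for all trees. Hulett [6] and Long and Wagner [8] study the failure of balanced random brackets. These results measure ratios of scores. A ratio of one half does not imply a positive margin, and it is the margin that Theorem 1 determines.

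**Techniques.** Representing a quadratic evolution equation by random binary trees goes back to Wild and McKean [9, 10]. The equation in Lemma 1 is the replicator equation with mutation, whose stabilizing effect in games is known [1, 2]. Time averages of replicator dynamics are studied in [5]. Lemma 3 combines a halving argument [7] with the standard Hellinger analysis of tempered likelihoods [17].

## 7 Conclusion

With a tournament enhancer, the guarantee of iterative RLHF under a general preference survives only in square-root form. The label complexity is $\Theta(\log|\mathcal P|/\epsilon^4)$ when $\eta\gtrsim L/\epsilon^2$, and it is exponential just below that threshold. Larger brackets and longer matches do not help, whereas scoring candidates against the main agent does. The sharp constant in Theorem 1 remains open.

## Appendix A: Proofs for the Margin

### A.1 The Random Bracket

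**Lemma 1.** *Let $\mu$ be the law of the winner of $\mathcal B(\beta,H)$, where $H\ge\beta^{-1}\max_a\log(1/\pi(a))$. Define $\chi\ge0$ by $\chi^2=\sum_a(\mu(a)-\pi(a))^2/\mu(a)$. Then*
$$A(\mu,\pi)\ge\beta\chi^2\qquad\text{and}\qquad\mathrm{Ex}(\pi)\le2\beta+\chi .$$

*Proof.* Let $\mu_t$ be the law of the winner of $\mathcal B_t$. A match between two independent draws from $\nu$ returns $a$ with probability $\nu(a)(1+A(a,\nu))$. Conditioning on $\tau$ gives

$$\mu_t(a)=e^{-(1+\beta)t}\pi(a)+\int_0^te^{-(1+\beta)(t-s)}\Big[\beta\pi(a)+\mu_s(a)\big(1+A(a,\mu_s)\big)\Big]ds .$$

Hence $\mu_t$ is positive and continuously differentiable in $t$, with $\mu_0=\pi$ and

$$\frac d{dt}\log\mu_t(a)=A(a,\mu_t)+\beta\Big(\frac{\pi(a)}{\mu_t(a)}-1\Big).\tag{4}$$

Averaging (4) over $a\sim\pi$ and using antisymmetry gives

$$\frac d{dt}\mathrm{KL}(\pi\|\mu_t)=A(\mu_t,\pi)-\beta\Big(\sum_a\frac{\pi(a)^2}{\mu_t(a)}-1\Big).$$

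The left side integrates over $[0,H]$ to $\mathrm{KL}(\pi\|\mu_H)\ge0$. We have $\mu=H^{-1}\int_0^H\mu_t\,dt$, and $\nu\mapsto\sum_a\pi(a)^2/\nu(a)$ is convex. Therefore

$$A(\mu,\pi)\ge\beta\Big(\sum_a\frac{\pi(a)^2}{\mu(a)}-1\Big)=\beta\chi^2 .$$

Next, the right side of (4) is at least $A(a,\mu_t)-\beta$. Integrating and using $\mu_H(a)\le1$ gives $H(A(a,\mu)-\beta)\le\log(1/\pi(a))$. So $A(a,\mu)\le2\beta$ for every $a$. Finally, by Cauchy–Schwarz,

$$A(a,\pi)\le A(a,\mu)+\|\mu-\pi\|_1\le2\beta+\chi .\qquad∎$$

### A.2 A Ceiling for All Brackets

**Lemma 2.** *Let $A=A_{\gamma,\theta}$ with $0<\gamma\le1/10$ and $0\le\theta\le1/4$, and let $0<\rho\le\gamma^2$. The winner of any bracket run on $\pi_\rho$ satisfies $\mu(z)\le8\gamma^2$. If $\theta\ge25\gamma^2$, it satisfies $\mu(z)\le2\rho$.*

*Proof.* By conditioning, we may assume that the tree and the match formats are deterministic.

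*One match.* In each format, $a$ beats $b$ with probability $(1+\phi(A(a,b)))/2$. The function $\phi$ is odd, nondecreasing, bounded by one, and concave on $[0,1]$. Indeed, one query gives the identity, a majority of $2j+1$ queries gives $\phi'(u)\propto(1-u^2)^j$, and thresholding gives the sign function.

Put $c=\phi(\frac12-\gamma)/(\frac12-\gamma)\le\frac52$. Since $\phi(u)/u$ is nonincreasing on $(0,1]$ and $\theta\le\frac12-\gamma$,

$$\phi(\theta)\ge c\theta,\qquad c(\tfrac12-\gamma)\le\phi(\tfrac12+\gamma)\le c(\tfrac12+\gamma).$$

For a distribution $\nu$, define the share and the advantage of $z$ by

$$s(\nu)=\nu(z),\qquad v(\nu)=A(z,\nu)=(\tfrac12+\gamma)\nu(q)-(\tfrac12-\gamma)\nu(p).$$

Consider a match whose independent entrants have laws $\nu_1,\nu_2$ and whose winner has law $\nu$. Write $s_i=s(\nu_i)$ and $v_i=v(\nu_i)$, and let $\bar s,\bar v$ be their averages. Let $\omega_{ab}$ be the probability that the entrants form the unordered pair $\{a,b\}$.

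Against $\nu_i$, the response $z$ wins with probability at most $(1+cv_i)/2$. Hence

$$s(\nu)\le\bar s+\tfrac c2(s_1v_2+s_2v_1).\tag{5}$$

Given entrants $a$ and $b$, the expectation of $A(z,\text{winner})$ is the average of $A(z,a)$ and $A(z,b)$ plus the correction $\frac12\phi(A(a,b))(A(z,a)-A(z,b))$. For the pairs $\{p,q\}$, $\{p,z\}$ and $\{z,q\}$, this correction is respectively

$$-\tfrac12\phi(\theta),\qquad-\tfrac12(\tfrac12-\gamma)\phi(\tfrac12-\gamma),\qquad-\tfrac12(\tfrac12+\gamma)\phi(\tfrac12+\gamma).$$

Therefore

$$v(\nu)\le\bar v-cD,\qquad D=\tfrac12\Big[\theta\,\omega_{pq}+(\tfrac12-\gamma)^2(\omega_{pz}+\omega_{zq})\Big]\ge0.\tag{6}$$

By induction on the tree, every node has $v\le\gamma$. Since $p$ wins each of its matches with probability at least $1/2$, every node also has $\nu(p)\ge\pi_\rho(p)\ge0.495$.

*The potential.* For a constant $k>0$ chosen below, let $V(\nu)=s(\nu)+k\,v(\nu)_+$. We show by induction that $V\le\rho+k\gamma$ at every node. This holds at the leaves.

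At a match, put $h=\frac12((v_1)_++(v_2)_+)$. By (5) and (6),

$$s(\nu)\le\bar s+c\,\bar s\min\{2h,\gamma\},\qquad v(\nu)_+\le h-\min\{h,cD\}.$$

So $V(\nu)\le\frac12(V(\nu_1)+V(\nu_2))$ provided that

$$c\,\bar s\min\{2h,\gamma\}\le k\min\{h,cD\}.$$

This is trivial if $h=0$. If $h>0$, then since $2c\le5$ it suffices to check

$$5\bar s\le k\qquad\text{and}\qquad\gamma\bar s\le kD.\tag{7}$$

*First claim.* Take $k=7\gamma$. The induction hypothesis gives $s_i\le\rho+7\gamma^2\le8\gamma^2\le0.08$. Thus $5\bar s\le40\gamma^2\le k$. Also

$$\omega_{pz}+\omega_{zq}=s_1(1-s_2)+s_2(1-s_1)\ge1.84\,\bar s,$$

so $D\ge\frac12\cdot0.16\cdot1.84\,\bar s\ge\bar s/7$. This proves (7), and at the root $\mu(z)\le V(\mu)\le8\gamma^2$.

*Second claim.* Take $k=\rho/\gamma$. The induction hypothesis gives $s_i\le2\rho$, so $5\bar s\le10\rho\le k$. Since $h>0$, we may assume $v_1>0$, which forces $\nu_1(q)>\frac23\nu_1(p)$. Hence

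$$\omega_{pq}\ge\nu_1(q)\nu_2(p)\ge\tfrac23(0.495)^2>0.16 .$$

It follows that $D\ge0.08\,\theta\ge2\gamma^2$ and $kD\ge2\rho\gamma\ge\gamma\bar s$. This proves (7), and at the root $\mu(z)\le2\rho$. ∎

### A.3 Proof of Theorem 1

Part (a) follows by combining the two inequalities of Lemma 1.

For part (b), take $A=A_{\gamma,0}$ and $\pi=\pi_\rho$ with $\rho=\gamma^3$. Then $A(z,\pi)=\gamma(1-\rho)\ge0.99\gamma$, while $A(p,\pi)\le\rho/2$ and $A(q,\pi)\le0$. By Lemma 2,

$$A(\mu,\pi)\le8\gamma^2\cdot\gamma+\rho/2\le9\gamma^3.\qquad∎$$

## Appendix B: Proofs for the Upper Bounds

### B.1 Estimation

We use Ville's inequality: a nonnegative supermartingale that starts at one ever exceeds $1/\delta$ with probability at most $\delta$.

**Lemma 3.** *Fix $\kappa>0$ and any enhancer, and call iteration $t$ bad if $\mathcal E_t(\hat P_t)>\kappa$. Each of the following holds with probability at least $1-\delta$.*

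(a) *With the median and $m\ge12/\kappa$, at most $4(\Lambda+\log(1/\delta))$ iterations are bad.*

(b) *With the mode and $m\ge2(\Lambda+\log(1/\delta))/\kappa$, at most $|\mathcal P|-1$ iterations are bad.*

*Proof.* Put $Z_t(P)=\exp(\frac12(\ell_t(P)-\ell_t(P^*)))$. For $u,u'\in[0,1]$, the standard comparison of Hellinger and total variation distances gives

$$\sqrt{uu'}+\sqrt{(1-u)(1-u')}\le1-\tfrac12(u-u')^2 .$$

Let $\mathbb E_t$ condition on everything determined before batch $t$ is drawn. Then

$$\mathbb E_tZ_{t+1}(P)\le Z_t(P)\,e^{-m\mathcal E_t(P)/2}.$$

(a) Let $W_t=\sum_Pw_1(P)Z_t(P)$. We have $W_1=1$, $W_t\ge w_1(P^*)$, and

$$\mathbb E_tW_{t+1}\le W_t\,\mathbb E_{P\sim w_t}e^{-m\mathcal E_t(P)/2}.$$

Suppose that iteration $t$ is bad, and write $E=\mathcal E_t(\hat P_t)$. Define

$$Y(P)=\mathbb E\min\{(P-P^*)^2,(\hat P_t-P^*)^2\},$$

with the expectation over the data distribution of iteration $t$. Then $Y(P)\le\min\{\mathcal E_t(P),E\}$.

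At each point $(x,a,b)$, models of total weight at least $1/2$ are at least as far from $P^*$ as the median is. So $\mathbb E_{P\sim w_t}Y(P)\ge E/2$. Since $Y\le E$, models of total weight at least $1/3$ have $Y(P)\ge E/4$, and hence $\mathcal E_t(P)>\kappa/4$.

For these models, $e^{-m\mathcal E_t(P)/2}\le e^{-3/2}<1/4$. Thus $\mathbb E_tW_{t+1}\le\frac34W_t$ at bad iterations, and $\mathbb E_tW_{t+1}\le W_t$ at all others.

Let $B_t$ count the bad iterations before $t$. Then $(4/3)^{B_t}W_t$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ we have $(4/3)^{B_t}w_1(P^*)\le1/\delta$ for all $t$. The claim follows from $1/\log(4/3)<4$.

(b) The process $\sum_Pw_1(P)Z_t(P)\exp(\frac m2\sum_{s<t}\mathcal E_s(P))$ is a supermartingale that starts at one. The mode satisfies $w_1(\hat P_t)Z_t(\hat P_t)\ge w_1(P^*)$. By Ville's inequality, with probability at least $1-\delta$, for all $t$,

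$$\sum_{s<t}\mathcal E_s(\hat P_t)\le\frac{2(\Lambda+\log(1/\delta))}m\le\kappa.\tag{8}$$

So a model used at a bad iteration is never used again. An iteration that uses $P^*$ is not bad, which proves the claim. ∎

### B.2 Proof of Proposition 1

Fix an iteration and a prompt. Here and in Appendix B.3, write $\pi=\hat\pi_t^1$ and $\mu=\hat\pi_t^2$, and put

$$g(a)=A(a,\pi),\qquad\hat g(a)=A_{\hat P_t}(a,\pi),\qquad K=\mathrm{KL}(\pi\|\pi_0)\le L.$$

Let $\mathcal E_x$ be the squared error conditional on this prompt, so that $\mathbb E_x\mathcal E_x=\mathcal E_t(\hat P_t)$. By Jensen's inequality,

$$\mathbb E_{a\sim\mu}(g(a)-\hat g(a))^2\le4\mathcal E_x.\tag{9}$$

By (2), the suboptimality at this prompt is at most

$$\tfrac12\mathrm{Ex}(\pi)+K/\eta.\tag{10}$$

Equation (1) gives $\frac12\hat g(a)\le(L-K)/\eta$ for all $a$. With the hypothesis and (9),

$$\tfrac12\mathrm{Ex}(\pi)\le\tfrac12\mathbb E_\mu g+\tfrac\xi2\le\sqrt{\mathcal E_x}+\frac{L-K}\eta+\tfrac\xi2 .$$

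Substitute this in (10) and average over $x$ to get the first claim. The label bound follows from Lemma 3(a) with $\kappa=\epsilon^2/4$.

For a BT preference, let $G$ be the set of responses of highest reward. Each member of $G$ attains $\mathrm{Ex}(\pi)$. For some $\alpha>0$, each member beats each response outside $G$ with probability at least $(1+\alpha)/2$. The mass $u_j$ of $G$ after $j$ rounds of a balanced bracket therefore satisfies

$$u_{j+1}\ge u_j+\alpha u_j(1-u_j),$$

as in [3, Theorem 2.4]. Since $u_0>0$, we have $u_j\to1$. ∎

### B.3 Proof of Theorem 2

A Nash policy satisfies $\pi\ge e^{-\eta}\pi_0\ge e^{-L-\eta}$, so Lemma 1 applies. Since $\sum_a\pi(a)g(a)=0$,

$$\beta\chi^2\le A(\mu,\pi)=\sum_a(\mu-\pi)(g-\hat g)+\sum_a(\mu-\pi)\hat g.\tag{11}$$

By Cauchy–Schwarz and (9), the first sum is at most $2\chi\sqrt{\mathcal E_x}$.

For the second sum, put $\psi=L-\log(\pi/\pi_0)\ge0$. By (1), $\hat g$ equals $-\frac2\eta\psi$ plus a constant. Hence

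$$\sum_a(\mu-\pi)\hat g\le\frac2\eta\sum_{a:\pi>\mu}(\pi-\mu)\psi\le\frac2\eta\Big(\sum_{a:\pi>\mu}\frac{(\pi-\mu)^2}\pi\Big)^{1/2}\big(\mathbb E_\pi\psi^2\big)^{1/2}\le\frac{2\chi}\eta\big(\mathbb E_\pi\psi^2\big)^{1/2}.$$

We have $\psi\le L+(\log(\pi_0/\pi))_+$. Since $\log^2u\le u$ for $u\ge1$,

$$\mathbb E_\pi\big(\log(\pi_0/\pi)\big)_+^2\le\sum_a\pi_0(a)=1 .$$

So $(\mathbb E_\pi\psi^2)^{1/2}\le L+1$, and (11) yields

$$\chi\le\frac2\beta\Big(\sqrt{\mathcal E_x}+\frac{L+1}\eta\Big).$$

By (10) and Lemma 1, the suboptimality at this prompt is at most

$$\beta+\frac\chi2+\frac L\eta\le\beta+\frac1\beta\Big(\sqrt{\mathcal E_x}+\frac{3L}\eta\Big),$$

where we used $\beta\le1\le L$. Averaging over $x$ proves (3).

Now let $\beta=\epsilon/2$ and $\eta\ge24L/\epsilon^2$. The right side of (3) is at most $\epsilon$ whenever $\mathcal E_t(\hat P_t)\le\epsilon^4/64$. Lemma 3 with $\kappa=\epsilon^4/64$ gives parts (a) and (b). ∎

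## Appendix C: Proofs for the Lower Bounds

### C.1 The Instance

Set

$$\gamma=5\epsilon,\qquad\rho=e^{-\eta\gamma/2},\qquad\pi=\pi_\rho .$$

Take $\theta=0$ for part (a) and $\theta=25\gamma^2$ for part (b). Let $P^+$ and $P^-$ have margins $A_{\gamma,\theta}$ and $A_{-\gamma,\theta}$. They agree on $\{p,q\}$ and differ by $\gamma$ on $\{z,p\}$ and $\{z,q\}$.

The hypothesis gives $\eta\ge6\gamma^{-1}\log(1/\gamma)$. Both $\rho$ and $\eta\rho$ decrease with $\eta$ in this range, so

$$\rho\le\gamma^3,\qquad\eta\rho\le6\gamma^2\log(1/\gamma)\le0.14 .$$

**The reference policy.** Write $\hat g=A_{-\gamma,\theta}(\cdot,\pi)$, that is,

$$\hat g(z)=-\gamma(1-\rho),\qquad\hat g(p)=\theta\tfrac{1-\rho}2+(\tfrac12+\gamma)\rho,\qquad\hat g(q)=-\theta\tfrac{1-\rho}2-(\tfrac12-\gamma)\rho .$$

Define $\pi_0\propto\pi\,e^{-\eta\hat g/2}$. By the characterization preceding (1), $\pi=\pi_{P^-}$.

The logarithm of the unnormalized weight is $-\eta\gamma\rho/2$ at $z$. At $a\in\{p,q\}$ it is $\log\frac{1-\rho}2-\frac\eta2\hat g(a)$. All three values lie in $[-0.75-\eta\theta/4,\ \eta\theta/4]$. Hence

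$$\min_a\pi_0(a)\ge\tfrac13e^{-0.75-\eta\theta/2}\ge e^{-2-\eta\theta/2}.$$

In part (a) this allows $L=2$. In part (b), $\eta\theta/2=\frac{625}2\eta\epsilon^2\le L/2\le L-2$. So Assumption 1 holds in both cases.

**The suboptimality of $\pi$.** Let $P^+$ be the truth, and write $g=A_{\gamma,\theta}(\cdot,\pi)$. By (1), the expression in brackets in (2) equals

$$\tfrac12\mathbb E_{\pi'}(g-\hat g)-\eta^{-1}\mathrm{KL}(\pi'\|\pi).$$

Letting $\pi'$ tend to the point mass at $z$ shows that the suboptimality of $\pi$ at this prompt is at least

$$\gamma(1-\rho)-\eta^{-1}\log(1/\rho)=\gamma(\tfrac12-\rho)\ge0.49\gamma.\tag{12}$$

**The class.** Take $S$ equally likely prompts, each a copy of this instance, with $S=1$ in part (b). Let $\mathcal P$ contain all $2^S$ ways of assigning $P^+$ or $P^-$ to the prompts. The truth is $P^+$ everywhere.

Under $w_1$, each prompt independently receives $P^+$ with probability $1/4$, so $\Lambda=2\log|\mathcal P|$. Every $w_t$ is then a product measure.

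Let $R_i^x$ be the likelihood ratio of $P^+$ to $P^-$ on those of the first $i$ labeled tuples that have prompt $x$. After $i$ labels, the weight odds of $P^+$ to $P^-$ at $x$ are $\sqrt{R_i^x}:3$. As long as $R_i^x<9$, both the mode and the median equal $P^-$ at $x$, and the main agent plays $\pi$ there.

### C.2 Proof of Theorem 3

We may round $N$ down to an integer.

(a) Fix $x$, and let $\tau_x$ be the first $i$ with $R_i^x\ge9$. Condition on the past before tuple $i$, on the event $\tau_x\ge i$. The main agent then plays $\pi$ at $x$. By Lemma 2, tuple $i$ has prompt $x$ and contains $z$ with probability at most

$$\frac{\rho+8\gamma^2}S\le\frac{9\gamma^2}S .$$

Only such tuples change $R^x$. On each of them, the expected multiplier is at most

$$1+\frac{\gamma^2}{P^-(1-P^-)}\le1+\frac{\gamma^2}{0.16},$$

because $P^-$ takes values in $[0.2,0.8]$. Therefore

$$\mathbb E\,R^x_{N\wedge\tau_x}\le\Big(1+\frac{57\gamma^4}S\Big)^N\le\exp\Big(\frac{57\cdot625\,\epsilon^4N}S\Big)\le2 .$$

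So $\Pr(\tau_x\le N)\le2/9$. By Markov's inequality, with probability at least $5/9$, fewer than half of the prompts have $\tau_x\le N$.

On this event, every iterate computed from at most $N$ labels equals $\pi$ on more than half of the prompts. By (12), its suboptimality is at least $0.245\gamma>\epsilon$.

(b) Until a labeled tuple contains $z$, the two models have equal likelihood. Up to that time, either estimator selects $P^-$, and so does the plain MLE with ties broken toward $P^-$. The main agent therefore plays $\pi$.

By the second claim of Lemma 2, each such tuple contains $z$ with probability at most $\rho+2\rho$. Since $N\le1/(6\rho)$, with probability at least $1/2$ none of the first $N$ tuples contains $z$. On this event, every iterate computed from at most $N$ labels equals $\pi$. By (12), its suboptimality is at least $0.49\gamma>\epsilon$. ∎
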